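\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ts}{\mathcal{T}^{\mathrm{s}}}
\newcommand{\Td}{\mathcal{T}^{\mathrm{d}}}
\newcommand{\Acl}{A_{\mathrm{CL}}}
\newcommand{\Adm}{\mathrm{Adm}(\cS)}
\newcommand{\FM}[1]{\Lambda(P,\cS,#1)}
\DeclareMathOperator{\eig}{eig}

\begin{document}

\title{Stabilization and Pole Placement under Arbitrary
Sparsity Constraints: A Short Proof by Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fixed mode theorem of Wang and Davison determines when a
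finite-dimensional linear time-invariant plant can be stabilized by a
decentralized controller of the same kind. Alavian and Rotkowitz gave
a detailed proof, by two inductions, for proper plants and arbitrary
sparsity patterns.

We give a short proof in the same generality. The closed-loop
determinant is treated as a polynomial in the frequency variable and
the admissible gains, and is factored into irreducibles. The factors
containing no gain give the fixed modes. The other factors have no
gains in common, and each is assigned by one scalar B\'ezout equation.
No induction, perturbation, graph decomposition, or controllability
theory is needed.

If the plant has $d$ non-fixed modes, counted with multiplicity, the
proof gives a controller of order $d$ with the required sparsity that
places the $2d$ non-fixed closed-loop modes exactly at any prescribed
self-conjugate locations. It also yields a one-pass synthesis
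algorithm, which succeeds for almost every initial static gain.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider feedback in which each control input has access to a
prescribed subset of the measurements, so that the transfer matrix of
the controller must obey a sparsity pattern. Plants and controllers
are real, proper, finite-dimensional, linear, and time-invariant
throughout.

Wang and Davison~\cite{WD} introduced the \emph{fixed modes} for block
diagonal patterns, as the eigenvalues that survive every admissible
static feedback. In the form proved by Alavian and
Rotkowitz~\cite{AR} for arbitrary patterns, their theorem has three
parts. The fixed modes also survive every admissible dynamic feedback.
The other modes can be moved arbitrarily close to any self-conjugate
locations. Consequently, the plant is stabilizable exactly when its
fixed modes are stable.

There are two main routes to this result. The first, taken
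in~\cite{WD,DC,AR}, closes one loop after another. In~\cite{AR},
invariance is proved by induction on the number of dynamic controller
entries, and stabilization by induction on the number of unstable
modes. Both inductions use Kalman decompositions, and both perturb the
controller so that its own eigenvalues do not become fixed.

The second route is due to Corfmat and Morse~\cite{CM}; see
\cite[Sec.~II]{LWFM} for a summary and~\cite{LA} for proper plants. It
splits the plant along the strongly connected components of a graph of
channels. It then shows that, under rank conditions on all
complementary subsystems, static gains make a component controllable
and observable from one channel. These rank conditions must in turn be
related to fixed modes, as in the test of Anderson and
Clements~\cite{AC}. Vidyasagar and Viswanadham~\cite{VV} gave an
algebraic proof for strongly connected systems, using determinantal
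expansions, and treatments by coprime matrix fractions appear
in~\cite{GD,Oz}. These works concern block diagonal patterns, to which
other patterns can be reduced by repeating inputs and
outputs~\cite{PSS}.

Our proof is closest to~\cite{CM,VV}, and we keep the Corfmat--Morse
design: apply a generic static gain, then add one dynamic compensator
for each part of the plant. The simplification is to \emph{define} the
parts as the irreducible factors of the closed-loop determinant, with
the gains left as indeterminates. The decomposition is then unique
factorization. The single-channel theorem is replaced by the
observation that an irreducible polynomial is coprime to its nonzero
partial derivatives. The rank conditions and the graph are never
needed, and arbitrary patterns, feedthrough, and nonminimal
realizations require no separate treatment. Invariance follows from
the same determinant, once the plant and the controller are given
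different frequency variables.

Several ingredients are classical. The fixed polynomial goes back
to~\cite{WD}, exact decentralized assignment to~\cite{CM}, and scalar
pole placement by a polynomial equation is standard~\cite{Ku}.
Irreducibility of determinants with indeterminate entries, and the
fact that their factors involve disjoint sets of entries, are familiar
in combinatorial matrix theory and structural
controllability~\cite{HM,Mu}. Our contribution is the proof assembled
from these ingredients, which to our knowledge has not appeared
before. Apart from elementary matrix and polynomial algebra, it relies
only on unique factorization and Gauss's lemma.

Section~\ref{sec:prelims} sets up the determinant, and
Section~\ref{sec:poly} proves two standard facts about polynomials.
Section~\ref{sec:main} proves the theorem, with invariance in
Section~\ref{sec:inv} and pole placement and stabilization in
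Section~\ref{sec:stab}. An algorithm and an example are given in
Section~\ref{sec:synth}, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prelims}

The plant $P$ is a real realization $(A,B,C,D)$ with $n$ states and
transfer matrix $P(s)=D+C(sI-A)^{-1}B$. The variable $s$ serves for
both continuous and discrete time. A controller $K$ is a real
realization $(A_K,B_K,C_K,D_K)$ for which the loop $u=Ky$ is well
posed, that is, $\det(I-D_KD)\neq0$. Its order is the size of $A_K$.
Neither realization need be minimal. With $M=(I-D_KD)^{-1}$, the
closed-loop state matrix is
\begin{equation*}
\Acl(P,K)=
\begin{bmatrix}A&0\\B_KC&A_K\end{bmatrix}
+\begin{bmatrix}B\\B_KD\end{bmatrix}M
\begin{bmatrix}D_KC&C_K\end{bmatrix},
\end{equation*}
and we write $\chi_K(s)=\det(sI-\Acl(P,K))$.

A sparsity pattern $\cS$ is specified by an arbitrary set $\Adm$ of
index pairs. We write $K\in\cS$ if the transfer matrix satisfies
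$K_{ij}(s)=0$ for all $(i,j)\notin\Adm$. As in~\cite{AR}, $\Td$
denotes the set of all controllers and $\Ts$ the set of static ones,
those of order zero.

\begin{defn}
For $\cT\in\{\Ts,\Td\}$, the set of fixed modes is
\begin{equation*}
\FM{\cT}=\bigcap_{K\in\cS\cap\cT}\eig\Acl(P,K).
\end{equation*}
\end{defn}

Let $E_{ij}$ be the matrix with a one in position $(i,j)$ and zeros
elsewhere. Let $X=\sum_{(i,j)\in\Adm}x_{ij}E_{ij}$, where the $x_{ij}$
are independent indeterminates, called the \emph{gains}. We write
$\R[X]$ and $\R(X)$ for the polynomials and rational functions in the
gains, and $X_0$ for a real value of $X$. A nonzero polynomial in the
gains, with real or complex coefficients, is nonzero at almost every
$X_0$.

The object we study is the polynomial
\begin{equation}\label{eq:F}
F(s,X)=\det\begin{bmatrix}sI-A&-B\\-XC&I-XD\end{bmatrix}.
\end{equation}
Each gain enters just one row of this matrix, and does so affinely.
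Hence \emph{$F$ has degree at most one in each gain}. A Schur
complement gives $F=\det(sI-A)\det(I-XP(s))$, so that
\begin{equation}\label{eq:lead}
F(s,X)=\det(I-XD)\,s^n+\text{lower powers of }s.
\end{equation}
The polynomial $\det(I-XD)$ is nonzero, since it equals $1$ at $X=0$.

\begin{defn}
Regard $F$ as a polynomial in the gains with coefficients in $\R[s]$.
The \emph{fixed polynomial} $g(s)$ is the monic greatest common
divisor of these coefficients. We set $d=n-\deg g$.
\end{defn}

Note that $g$ divides $F(s,0)=\det(sI-A)$. The next lemma shows that
$F$ describes dynamic feedback as well as static feedback.

\begin{lem}\label{lem:det}
For every $K\in\cS\cap\Td$, the function
\begin{equation}\label{eq:H}
H(s,t)=\det(tI-A_K)\,F(s,K(t))
\end{equation}
is a polynomial in $s$ and $t$, and
\begin{equation}\label{eq:chi}
H(s,s)=\det(I-D_KD)\,\chi_K(s).
\end{equation}
\end{lem}
\begin{IEEEproof}
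Consider the polynomial
\begin{equation*}
\det\begin{bmatrix}
sI-A&0&-B\\
-B_KC&tI-A_K&-B_KD\\
-D_KC&-C_K&I-D_KD
\end{bmatrix}.
\end{equation*}
Taking the Schur complement of the middle diagonal block shows that it
equals~\eqref{eq:H}. Setting $t=s$ and taking the Schur complement of
the last diagonal block gives~\eqref{eq:chi}.
\end{IEEEproof}

\section{Polynomial Results}
\label{sec:poly}

We use the following textbook facts~\cite[Ch.~IV, \S2]{La}. The ring
$\R[s,X]$ has unique factorization. By Gauss's lemma, an irreducible
$f\in\R[s,X]$ of positive degree in $s$ remains irreducible in
$\R(X)[s]$, and it divides an element of $\R[s,X]$ in that larger ring
only if it already does so in $\R[s,X]$.

Our first lemma says that coprimeness is preserved when the gains are
given generic values.

\begin{lem}\label{lem:generic}
Let $f,h\in\R[s,X]$, where $f$ is irreducible and does not divide $h$.
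Then $f(s,X_0)$ and $h(s,X_0)$ are coprime in $\R[s]$ for almost every
$X_0$.
\end{lem}
\begin{IEEEproof}
It suffices to find $\alpha,\beta\in\R[s,X]$ and a nonzero
$\rho\in\R[X]$ with $\alpha f+\beta h=\rho$, since the conclusion then
holds whenever $\rho(X_0)\ne0$. If $f$ does not involve $s$, take
$\rho=f$. Otherwise, $f$ and $h$ are coprime in $\R(X)[s]$ by Gauss's
lemma. Write a B\'ezout identity there and clear its denominators.
\end{IEEEproof}

The second lemma is pole placement for a single loop. We use the
convention $\deg0=-\infty$.

\begin{lem}\label{lem:siso}
Let $a,b\in\R[s]$ be coprime, with $\deg a=m\geq0$ and $\deg b\le m$,
and let $c$ be the leading coefficient of $a$. For every monic
$\psi\in\R[s]$ of degree $2m$ there are $p,q\in\R[s]$, with $p$ monic
of degree $m$ and $\deg q<m$, such that
\begin{equation*}
pa+qb=c\,\psi.
\end{equation*}
\end{lem}
\begin{IEEEproof}
The equation has a solution by coprimeness. Replacing $(p,q)$ by
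$(p+wb,\,q-wa)$ for a suitable $w\in\R[s]$ makes $\deg q<m$. Then
$\deg(qb)<2m$, so $pa$ has leading term $cs^{2m}$.
\end{IEEEproof}

\section{Main Result}
\label{sec:main}

We show that $g$ divides every closed-loop characteristic polynomial,
and then that the quotient can be any monic real polynomial of
degree~$2d$.

\subsection{Invariance of fixed modes}
\label{sec:inv}

Simply substituting $K(s)$ for $X$ in $F$ does not prove invariance,
because a pole of $K$ may coincide with a root of $g$. The second
variable in Lemma~\ref{lem:det} removes this difficulty.

\begin{thm}\label{thm:inv}
For any plant $P$ and pattern $\cS$, the polynomial $g$ divides
$\chi_K$ for every $K\in\cS\cap\Td$, and
\begin{equation*}
\FM{\Ts}=\FM{\Td}=\{\lambda\in\Cx:g(\lambda)=0\}.
\end{equation*}
\end{thm}
\begin{IEEEproof}
Divide $H$ by the monic polynomial $g$, obtaining polynomials $Q$ and
$R$ with
\begin{equation*}
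H(s,t)=g(s)Q(s,t)+R(s,t),\qquad \deg_sR<\deg g.
\end{equation*}
For each real $t_0\notin\eig A_K$, the matrix $K(t_0)$ is a real value
of $X$. Thus $g$ divides $H(s,t_0)$ by~\eqref{eq:H}, and $R(s,t_0)=0$.
There are infinitely many such $t_0$, so $R=0$. Setting $t=s$ and
using~\eqref{eq:chi} shows that $g$ divides $\chi_K$. Therefore
\begin{equation*}
\{\lambda:g(\lambda)=0\}\subseteq\FM{\Td}\subseteq\FM{\Ts}.
\end{equation*}

If $g(\lambda)\neq0$, then some coefficient of $F$ is nonzero at
$\lambda$. Hence $\det(I-XD)F(\lambda,X)$ is a nonzero polynomial, and
it is nonzero at some $X_0$. This $X_0$ is a well-posed static
controller, and $\chi_{X_0}(\lambda)\ne0$ by Lemma~\ref{lem:det}. Thus
$\lambda\notin\FM{\Ts}$.
\end{IEEEproof}

Accordingly, the non-fixed modes of the plant, counted with
multiplicity, are the $d$ roots of $\det(sI-A)/g(s)$. This count
allows a repeated eigenvalue to have both fixed and non-fixed copies.

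\subsection{Pole placement and stabilization}
\label{sec:stab}

We now move all of the non-fixed modes at once.

\begin{thm}\label{thm:place}
For any plant $P$, any pattern $\cS$, and any monic $\psi\in\R[s]$ of
degree $2d$, there is a controller $K\in\cS\cap\Td$ of order $d$ with
$\chi_K=g\psi$.
\end{thm}
\begin{IEEEproof}
If $d=0$, take $K=0$. Assume now that $d\ge1$.

\emph{Step 1: Factor.} Write
\begin{equation}\label{eq:factor}
F=g\,f_1\cdots f_r,
\end{equation}
with each $f_l$ irreducible in $\R[s,X]$, and let $n_l=\deg_sf_l$.
By~\eqref{eq:lead}, the $n_l$ sum to $d$, and the leading coefficients
in $s$ of the $f_l$ have product $\det(I-XD)$.

Each $f_l$ involves some gain, since otherwise $gf_l$ would be a
common divisor of the coefficients of $F$ of higher degree than $g$.
Choose one such gain $x_l$, and let $E_l$ be the corresponding matrix
$E_{ij}$. Degrees in $x_l$ add in~\eqref{eq:factor}, and
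$\deg_{x_l}F\le1$. Hence \emph{$f_l$ has degree one in $x_l$, and no
other factor involves $x_l$}.

\emph{Step 2: Choose the static gain.} The polynomial
$\partial f_l/\partial x_l$ is nonzero and does not involve $x_l$, so
$f_l$ does not divide it. By Lemma~\ref{lem:generic}, we can choose
$X_0$ such that $\det(I-X_0D)\ne0$ and, for every $l$, the polynomials
\begin{equation*}
a_l(s)=f_l(s,X_0),\qquad
b_l(s)=\frac{\partial f_l}{\partial x_l}(s,X_0)
\end{equation*}
are coprime. None of the leading coefficients in Step~1 vanishes at
$X_0$, so $\deg a_l=n_l\ge\deg b_l$. By the conclusion of Step~1, we
have, identically in $z_1,\dots,z_r$,
\begin{equation}\label{eq:split}
F\Bigl(s,\,X_0+\sum_lz_lE_l\Bigr)=g\prod_l(a_l+z_lb_l).
\end{equation}

\emph{Step 3: Assign each factor.} Since $\psi$ is a product of $d$
real monic quadratics, we can write $\psi=\psi_1\cdots\psi_r$ with
$\psi_l$ real and monic of degree $2n_l$. Lemma~\ref{lem:siso} gives
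\begin{equation*}
p_la_l+q_lb_l=c_l\psi_l,
\end{equation*}
where $c_l$ is a nonzero constant, $p_l$ is monic of degree $n_l$, and
$\deg q_l<n_l$. Define
\begin{equation}\label{eq:K}
K(s)=X_0+\sum_l\frac{q_l(s)}{p_l(s)}E_l,
\end{equation}
realizing each $q_l/p_l$ separately in companion form with $n_l$
states, without cancellation. (If $n_l=0$, this term is zero.) Then
$K\in\cS$, its order is $d$, and $\det(sI-A_K)=\prod_lp_l$. It is well
posed because $D_K=X_0$. By Lemma~\ref{lem:det} and~\eqref{eq:split},
\begin{equation*}
\det(I-X_0D)\,\chi_K=g\prod_l(p_la_l+q_lb_l)=g\psi\prod_lc_l.
\end{equation*}
Both $\chi_K$ and $g\psi$ are monic, so they are equal.
\end{IEEEproof}

In particular, we may take $\psi=\psi'\psi''$, where the roots of
$\psi'$ are any self-conjugate targets for the $d$ non-fixed plant
modes, and those of $\psi''$ are any self-conjugate targets for the
$d$ added modes. The placement to arbitrary precision in~\cite{AR} is
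thus achieved exactly. The stabilization theorem follows immediately.

\begin{thm}\label{thm:main}
Let $P$ be any plant and $\cS$ any pattern, and let
$\Omega\subseteq\Cx$ be nonempty and closed under conjugation. There
is a $K\in\cS\cap\Td$ with $\eig\Acl(P,K)\subseteq\Omega$ if and only
if $\FM{\Ts}\subseteq\Omega$. In particular, $P$ can be stabilized by
such a controller if and only if $\FM{\Ts}$ lies in the open left
half-plane, or, in discrete time, in the open unit disk.
\end{thm}
\begin{IEEEproof}
Necessity follows from Theorem~\ref{thm:inv}. For sufficiency, the
same theorem shows that the roots of $g$ lie in $\Omega$. Choose
$\omega\in\Omega$ and apply Theorem~\ref{thm:place} with
$\psi=(s-\omega)^d(s-\bar\omega)^d$.
\end{IEEEproof}

\begin{rem}
Theorem~\ref{thm:inv} allows any realization of an admissible transfer
matrix, including one whose states are shared among entries. The
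controller~\eqref{eq:K} shares no states among entries. The results
therefore also hold if each control input must be computed by its own
dynamic system, driven only by the measurements available to it.
\end{rem}

\section{Synthesis and Numerical Example}
\label{sec:synth}

The factorization~\eqref{eq:factor} does not have to be computed.
Algorithm~\ref{alg:K} recovers the polynomials needed in Step~3 from
one random static gain, using arithmetic in $\R[s]$ alone. It is not
needed for the theorems above.

\begin{algorithm}[t]
\caption{Pole placement with sparsity pattern $\cS$}
\label{alg:K}
\begin{algorithmic}
\REQUIRE Plant $P$, pattern $\cS$
\ENSURE Fixed polynomial $g$, and a controller $K\in\cS\cap\Td$ with
$\chi_K=g\prod_l\psi_l$
\STATE Draw $X_0$ from a distribution with a density
\FORALL{$(i,j)\in\Adm$}
\STATE Write $F(s,X_0+E_{ij})/F(s,X_0)-1$ in lowest terms, with monic
denominator
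\ENDFOR
\STATE For each distinct nonconstant denominator $a_l$, keep one
fraction $b_l/a_l$ and its matrix $E_l=E_{ij}$
\FORALL{$l$}
\STATE Choose a real monic $\psi_l$ of degree $2\deg a_l$
\STATE Solve $p_la_l+q_lb_l=\psi_l$ with $\deg q_l<\deg a_l$
\ENDFOR
\RETURN $g=\chi_{X_0}/\prod_la_l$, and $K$ as in~\eqref{eq:K}
\end{algorithmic}
\end{algorithm}

\begin{prop}
In exact arithmetic, Algorithm~\ref{alg:K} is correct for almost every
$X_0$, and the controller it then returns has order~$d$.
\end{prop}
\begin{IEEEproof}
If $d=0$, then $F=g\det(I-XD)$, all of the fractions are constant, and
the algorithm returns $g$ and $K=X_0$. Let $d\ge1$. Apply
Lemma~\ref{lem:generic} to the pair $(f_l,\partial f_l/\partial x)$
for every gain $x$ occurring in $f_l$. Apply it also to each pair
$(f_l,f_k)$ with $k\ne l$; here $f_l$ does not divide $f_k$, because
$f_k$ does not involve $x_l$. Almost every $X_0$ makes all of these
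pairs coprime and satisfies $\det(I-X_0D)\neq0$.

Fix such an $X_0$. The fraction computed for a gain $x$ is zero if $x$
does not occur in $F$. If $x$ occurs in $f_l$, the fraction is
\begin{equation*}
\frac{(\partial f_l/\partial x)(s,X_0)}{f_l(s,X_0)},
\end{equation*}
which is already in lowest terms. The nonconstant denominators are
therefore the $f_l(s,X_0)$ with $n_l\ge1$, scaled to be monic. They
are pairwise coprime, and hence distinct. The algorithm thus selects
one gain from each such factor and carries out Step~3 of the proof of
Theorem~\ref{thm:place}. The formula for $g$ follows by
evaluating~\eqref{eq:factor} at $X_0$.
\end{IEEEproof}

\begin{ex}
Let $C=\begin{bmatrix}I_3&0_{3\times1}\end{bmatrix}$, $D=0$,
\begin{equation*}
A=\begin{bmatrix}0&0&0&0\\0&0&0&0\\0&0&1&1\\0&0&0&-1\end{bmatrix},
\qquad
B=\begin{bmatrix}1&0&0\\0&1&0\\0&0&1\\1&0&0\end{bmatrix},
\end{equation*}
and $\Adm=\{(1,2),(2,1),(3,1),(3,3)\}$. Then
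\begin{equation*}
F=(s+1)(s^2-x_{12}x_{21})(s-1-x_{33}).
\end{equation*}
Thus $g=s+1$ and $d=3$. The middle factor shows that, in continuous
time, no admissible static gain stabilizes this plant.

Take $X_0=E_{21}-E_{12}$. In the order of the indices above, the four
fractions are
\begin{equation*}
\frac{-1}{s^2+1},\qquad\frac{1}{s^2+1},\qquad0,\qquad\frac{-1}{s-1}.
\end{equation*}
We keep the entries $(2,1)$ and $(3,3)$. To place all non-fixed modes
at $-1\pm\mathrm{i}$, we solve the two B\'ezout equations:
\begin{align*}
(s^2+4s+7)(s^2+1)+(4s-3)&=(s^2+2s+2)^2,\\
(s+3)(s-1)+(-5)(-1)&=s^2+2s+2.
\end{align*}
The resulting third-order controller is
\begin{equation*}
K(s)=\begin{bmatrix}
0&-1&0\\[2pt]
1+\dfrac{4s-3}{s^2+4s+7}&0&0\\[6pt]
0&0&\dfrac{-5}{s+3}
\end{bmatrix},
\end{equation*}
and it gives $\chi_K=(s+1)(s^2+2s+2)^3$.
\end{ex}

\section{Conclusion}
\label{sec:conc}

For proper finite-dimensional linear time-invariant systems and
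arbitrary sparsity patterns, the fixed mode theorem follows from
factoring one determinant. The part that is free of the gains divides
every closed-loop characteristic polynomial. Because the determinant
is affine in each gain, its other irreducible factors can be assigned
independently, each through one dynamic entry. This proves invariance
of the fixed modes, exact placement of the other modes at
self-conjugate locations, and the stabilizability criterion, with a
controller whose order is at most that of the plant.

\end{document}
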